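# WHAT IS AN LLM RECOMMENDATION WORTH? MINIMAX REGRET OF CONTEXTUAL BANDITS WITH FEW AND NOISY LLM CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear contextual bandit runs for $T$ rounds in dimension $d$. In $Q$ of these rounds it may ask a large language model (LLM) to name one of the candidate items. We determine the value of these calls up to logarithmic factors. If the LLM names the best item, the minimax regret is $d\sqrt T\,Q^{-1/2-1/d}$, which can be polynomially smaller than what rewards alone or calls alone allow. For an arbitrary LLM, an efficient algorithm comes within $\tilde O(d\sqrt{T/Q})$ of following the LLM in every round. For an LLM that only beats a coin flip, we find the minimax regret for every accuracy profile, on candidate sets of bounded size with $d\ge\log T$. At bias $b$ and sampling temperature $\tau$ it is $\min\{\sqrt{dT},\ bT+\tau T\sqrt{d/Q}+d\sqrt{T/Q}\}$. Finally, if an unbiased LLM is sampled at a temperature equal to the learner's own confidence width, $\tilde O(d^2)$ calls give regret $\tilde O(d^2)$. No fixed temperature achieves this.

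## 1 INTRODUCTION

A recommender system with access to an LLM has two sources of information. Rewards arrive in every round, but they are noisy and concern only the item shown. An LLM recommendation compares all the candidates, but it is expensive and may be wrong.

*Contextual Bandits with LLM-Derived Priors and Adaptive Calibration* (Anonymous, n.d.), which we call the source paper, asks three questions about this combination. Can it beat both of its components? How does the sampling temperature matter? How many LLM calls can be saved? Its experiments prompt the LLM for exactly one item and report large gains from 1,000 calls.

Its theory does not answer these questions. The analysis assumes a numerical score for every item in every round, and the stated bound is essentially the better of the two components' bounds. That bound is also incorrect: the algorithm can have linear regret (Appendix A).

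We study the feedback used in those experiments, namely a limited number of calls that each return one item. The two sources turn out to be complementary. Rewards can make every remaining mistake *small*, of size $\varepsilon$, at a cost proportional to $1/\varepsilon$. Calls can make mistakes *rare*, with a count proportional to $T/Q$. Balancing $1/\varepsilon$ against $\varepsilon T/Q$ gives $\sqrt{T/Q}$. Our contributions are as follows.

- **Any LLM.** An efficient algorithm loses only $\tilde O(d\sqrt{T/Q})$ against following the LLM in all $T$ rounds. It needs no assumption on the LLM and allows adaptively chosen candidate sets of any size (Theorem 1).
- **Exact LLM.** The minimax regret is $\tilde\Theta(d\sqrt T\,Q^{-1/2-1/d})$ in every dimension $d\ge2$ (Theorem 2).
- **Weak LLM.** One formula gives the minimax regret for every relation between the LLM's accuracy and the reward gap (Theorem 3). It yields the joint dependence on bias, temperature and budget (Corollary 1).
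- **Adaptive temperature.** Choosing the temperature call by call reduces the dependence of the budget on $T$ from nearly linear to polylogarithmic, for polylogarithmic regret (Theorem 4).

**Paper Outline:** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithms and theorems. Section 5 returns to the three questions, and Section 6 concludes. The appendices contain the counterexample and all proofs.

## 2 Related Work

### 2.1 Contextual Bandits and Recommendation Feedback

With rewards alone, the minimax regret is $\tilde\Theta(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). It is $\tilde\Theta(\sqrt{dT})$ for small candidate sets fixed in advance (Auer, 2002; Chu et al., 2011).

In contextual recommendation, the learner sees the best item after every round and sees no rewards. Regret $O(d\log T)$ is then attainable (Gollapudi et al., 2021; Sakaue et al., 2025), and recently $O(\sqrt d)$ under Euclidean normalization (Sakaue, 2026b; Gupta et al., 2026). Random subsampling, as in label-efficient prediction (Cesa-Bianchi et al., 2005), turns these into bounds proportional to $T/Q$.

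Russo et al. (2024) introduced budgets of best-action queries, and Bacchiocchi et al. (2026) treated bandit feedback. Their models have no contexts, and a query reveals the best *realized* reward. Where queries help, the rate is essentially $\min\{\sqrt T,T/Q\}$. Cutkosky et al. (2022) study initial action hints on the unit ball. Sekhari et al. (2023) query a noisy expert selectively, without rewards.

The closest precedent for a multiplicative gain is Tiapkin et al. (2024). They show that $N$ offline demonstrations divide the sample complexity of best-policy identification by $N$, up to polynomial factors in the dimension and episode length. Hao et al. (2023) analyze Thompson sampling with demonstrations of varying quality. Our results concern cumulative regret under arbitrary contexts and come with matching lower bounds.

### 2.2 LLM-Based Bandits

LLMs have been used to initialize a bandit (Alamdari et al., 2024), as a policy to be gradually replaced (Chen et al., 2024), and to generate pseudo-observations (Pershin et al., 2026). The source paper clips LLM scores to confidence intervals. We know of no earlier minimax rate for linear contextual bandits in terms of the number or the temperature of the calls.

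## 3 Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive universal constants that may change between occurrences. With $S$ as below, set $L=\log(2dST)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

**Problem Formulation.** In round $t\le T$ the learner sees a finite *slate* $X_t\subset\mathbb R^d$ of item embeddings. It may make one *call*, in which it submits a subset of $X_t$ and the LLM returns one member. It then plays $x_t\in X_t$ and observes a reward $y_t$. Slates may depend on the past. They are *oblivious* if they are fixed in advance.

A learner has *budget* $Q\in\{1,\dots,T\}$ if it makes at most $Q$ calls in expectation on every instance. Its regret is
$$R_T=\sum_{t=1}^T\big(\mu(x_t^\star)-\mu(x_t)\big),\qquad x_t^\star\in\arg\max_{x\in X_t}\mu(x).$$
The *minimax regret* of a class of instances is the smallest worst-case $\mathbb ER_T$ among learners with budget $Q$.

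**Reward Model.** Rewards are $y_t=\mu(x_t)+\xi_t$, where $\mu(x)=\langle x,\theta^\star\rangle$ and $\xi_t$ is conditionally centered and 1-sub-Gaussian. All items satisfy $\|x\|\le1$ and $|\mu(x)|\le1$. We assume $\|\theta^\star\|\le S$ for a known $S\ge\sqrt d$, which enters our bounds only logarithmically.

Let $V_t=S^{-2}I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s$. Define
$$\omega_t(x)=\|x\|_{V_t^{-1}},\quad \Gamma=d\log(1+TS^2),\quad \beta=1+\sqrt{\Gamma+2\log T},\quad \mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta\}.$$
We use two facts from Abbasi-Yadkori et al. (2011).

- **(F1)** With probability at least $1-1/T$, $\theta^\star\in\mathcal C_t$ for all $t$.
- **(F2)** $\sum_t\log(1+\omega_t(x_t)^2)=\log(\det V_{T+1}/\det V_1)\le\Gamma$. Hence $\sum_t\min\{1,\omega_t(x_t)^2\}\le2\Gamma$.

## 4 Methodology

### 4.1 Integrating Recommendations with Rewards

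Algorithm 1 keeps one estimate of $\theta^\star$. A reward moves it by a least-squares step. A recommendation moves it by a perceptron step, as in coactive learning (Shivaswamy & Joachims, 2012) and its second-order version (Sakaue, 2026a). Here the step is preconditioned by the covariance of the *played* items, so that one potential tracks both sources. A squared-width bonus cancels the uncertainty of the recommended item, which need never be played.

**Algorithm 1.** Set $p=Q/T$, $\eta=p^{-1/2}$ and $\tilde\theta_1=0$. In round $t$:

1. Let $\theta_t$ be the projection of $\tilde\theta_t$ onto $\mathcal C_t$ in the norm $\|\cdot\|_{V_t}$. Set $\theta_t'=\theta_t$.
2. If some $x\in X_t$ has $\omega_t(x)>1$, play it and go to step 4. Such a round is *forced*.
3. Play $x_t\in\arg\max_{x\in X_t}\{\langle x,\theta_t\rangle+\eta\,\omega_t(x)^2\}$. With probability $p$, also call the LLM on $X_t$, receive $z_t$, and set $\theta_t'=\theta_t+\eta V_t^{-1}(z_t-x_t)$.
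4. Set $\tilde\theta_{t+1}=\theta_t'+V_{t+1}^{-1}x_t\,(y_t-\langle x_t,\theta_t'\rangle)$.

### 4.2 Selective Calls in Low Dimension

When $d<\log Q$, it pays to call in proportion to the largest regret that is still possible. Algorithm 2 combines this rule with the centroid method of Gollapudi et al. (2021).

**Algorithm 2.** The parameters are $\varepsilon,B>0$. Let $r=1/(20dT^2)$, and let $P$ be the ball of radius $S+1$ about the origin. Keep a frozen copy $(\bar V,\bar\theta,\bar{\mathcal C})$ of $(V_t,\hat\theta_t,\mathcal C_t)$. Refresh it, starting a new *epoch*, whenever $\det V_t>2\det\bar V$. Write $s(x)=\beta\|x\|_{\bar V^{-1}}$. In round $t$:

1. Let $A_t$ contain the items $x$ with $\langle x,\bar\theta\rangle+s(x)\ge\max_{x'\in X_t}\{\langle x',\bar\theta\rangle-s(x')\}$. If $\max_{A_t}s>\varepsilon$, play a maximizer of $s$ over $A_t$ and end the round.
2. Otherwise play $x_t\in\arg\max_{x\in A_t}\langle x,\operatorname{centroid}(P)\rangle$.
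3. Let $\Theta_t$ contain the $\theta\in\bar{\mathcal C}$ with $\|\theta\|\le S$ under which every past answer was optimal in its submitted set. Put $\rho_t=\max_{\theta\in\Theta_t,\,x\in A_t}\langle x-x_t,\theta\rangle$, or $\rho_t=0$ if $\Theta_t$ is empty.
4. With probability $\min\{1,\rho_t/B\}$, call the LLM on $A_t$. Given its answer $z$, intersect $P$ with $\{\theta:\langle x-z,\theta\rangle\le r\text{ for all }x\in A_t\}$.

### 4.3 Learning from a Weak LLM

Let $\alpha(g)$ be the LLM's advantage over a coin flip on two items whose mean rewards differ by $g$ (Assumption 2 below). Define
$$\Psi=\sup_{0<\varepsilon\le1}\ \min\Big\{\varepsilon T,\ \frac d\varepsilon,\ \frac{\varepsilon\,dT}{Q\,\alpha(\varepsilon)^2}\Big\},\tag{1}$$
where division by zero gives $\infty$. The three terms are the costs of ignoring gaps of size $\varepsilon$, resolving them with rewards, and resolving them with calls. If $d\le T$, then $d\le\Psi\le\sqrt{dT}$.

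Algorithm 3 removes large gaps with SupLinUCB (Auer, 2002; Chu et al., 2011). It handles the rest by a vote among experts who may abstain (Freund et al., 1997).

**Algorithm 3.** Let $\varepsilon_0=d/\Psi$, $k_0=\lceil\log_2(4/\varepsilon_0)\rceil$ and $\beta_0=1+\sqrt{2\log(2KT^2k_0)}$, where $K$ bounds the slate size. Keep $k_0$ separate ridge regressions with regularizer $S^{-2}I$ and matrices $V_{(k)}$.

An *expert* is a pair $(\theta,\varepsilon)$. Here $\theta$ lies in a minimal $1/(4T)$-net of the ball of radius $S$, and $\varepsilon\in[1/T,1]$ is a power of two. Each expert has a weight $W$, initially 1, and a stake $\lambda=\alpha(\varepsilon)/4$. In round $t$:

1. *Screen.* Start with $A=X_t$ and go through $k=1,\dots,k_0$. If some $x\in A$ has $\beta_0\|x\|_{V_{(k)}^{-1}}>2^{-k}$, play the first such item, add the observation to regression $k$ only, and end the round. Otherwise delete the items whose $k$-th estimate is more than $2^{1-k}$ below the largest in $A$.
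2. *Vote.* On a pair $(x,x')$ from $A$, an expert's opinion is $o=\operatorname{sign}\langle x-x',\theta\rangle$ if $|\langle x-x',\theta\rangle|\ge3\varepsilon/2$, and $o=0$ otherwise. Let $\bar o=\sum W\lambda o\,/\sum W\lambda|o|$, with $0/0=0$. Item $x$ wins if $\bar o>0$ and loses if $\bar o<0$; ties follow a fixed order. Play an item with the most wins.
3. *Call.* If $|A|\ge2$, then with probability $Q/T$ submit a uniformly random pair $(x,x')$ from $A$. Put $\zeta=1$ if the LLM returns $x$, and $\zeta=-1$ otherwise. Multiply each weight by $1+\lambda\zeta(o-|o|\bar o)$.

### 4.4 Calibrating the Temperature

A sampled answer carries information about the *size* of a gap when the temperature is comparable to that gap. Algorithm 4 therefore sets the temperature to the current confidence width. Its update is the online Newton step for logistic feedback (Zhang et al., 2016). Let $\sigma(u)=1/(1+e^{-u})$.

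**Algorithm 4.** Let $G=d\log(1+S^2T^3)$ and $\beta_1^2=1+5\log T+20G$. Start from $U=S^{-2}I$ and $\theta=0$. In round $t$:

1. Play $x_t\in\arg\max_{x\in X_t}\langle x,\theta\rangle$.
2. Let $x'$ maximize $\langle x-x_t,\theta\rangle+\beta_1\|x-x_t\|_{U^{-1}}$ over $X_t$. Set $\tau_t=\beta_1\|x'-x_t\|_{U^{-1}}$.
3. If $\tau_t>1/T$, submit $\{x_t,x'\}$ at temperature $\tau_t$. Let $Y$ indicate the answer $x'$, and let $v=(x'-x_t)/\tau_t$. Update $U\leftarrow U+vv^\top/10$ and then $\theta\leftarrow\theta+U^{-1}v\,(Y-\sigma(\langle v,\theta\rangle))$.

### 4.5 Theoretical Analysis

Let $z_t$ be the item the LLM would return if called on $X_t$. It may depend on the past in any way, but not on the learner's coin in round $t$. Let $R_T^{\rm LLM}=\sum_t(\mu(x_t^\star)-\mu(z_t))$.

**Theorem 1 (Any LLM).** *Algorithm 1 has budget $Q$ and satisfies*
$$\mathbb ER_T\le\min\Big\{\mathbb ER_T^{\rm LLM}+CdL\sqrt{T/Q},\ \ CdL\sqrt{TQ}\Big\}.$$

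**Assumption 1 (Exact LLM).** *Every call returns an item of largest mean reward in the submitted set.*

**Theorem 2 (Minimax regret with an exact LLM).** *Let $d\ge2$ and $Q^{1+2/d}\le2^{-11}T$. Under Assumption 1, the minimax regret is*
$$\tilde\Theta\Big(\min\big\{T,\ d\sqrt T\,Q^{-1/2-1/d}\big\}\Big).$$
*The upper bound allows adaptive slates. The lower bound uses oblivious slates, which have at most two items when $Q\ge d/16$.*

For larger budgets the minimax regret is $\tilde O(d)$, by monotonicity in $Q$.

**Assumption 2 (Accuracy profile).** *A nondecreasing function $\alpha:(0,2]\to[0,1]$ is known. On any pair whose means differ by $g$ with $\alpha(g)>0$, the LLM returns the better item with conditional probability at least $(1+\alpha(g))/2$. Its other answers are unrestricted.*

**Assumption 3 (Bounded slates).** *Slates are oblivious and have at most $K$ items, where $K\ge2$. Reward noise is independent across rounds.*

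**Theorem 3 (Minimax regret with a weak LLM).** *Let $d\le T$. Under Assumptions 2 and 3, Algorithm 3 has budget $Q$ and $\mathbb ER_T\le CK^2L^2\Psi$. If $d\ge\log T$ and $Q\le2^{-11}T$, then for every profile $\alpha$ the minimax regret is at least $c\Psi/\log T$.*

**Assumption 4 (Softmax LLM).** *The LLM has hidden scores with $|f_t(x)-\mu(x)|\le b$. At temperature $\tau$ it returns a submitted item $x$ with probability proportional to $e^{f_t(x)/\tau}$. The case $\tau=0$ is the greedy limit.*

**Corollary 1 (Bias, temperature and budget).** *Let $K$ be a constant, $d\ge\log T$ and $\max\{d,Q\}\le T/(C\log^2T)$. Under Assumptions 3 and 4, with known $b\ge0$ and a known fixed $\tau\ge0$, the minimax regret is*
$$\tilde\Theta\Big(\min\Big\{\sqrt{dT},\ \ bT+\tau T\sqrt{d/Q}+d\sqrt{T/Q}\Big\}\Big).$$

**Theorem 4 (Adaptive temperature).** *Suppose Assumption 4 holds with $b=0$ and the learner sets the temperature of each call. On arbitrary slates, Algorithm 4 makes at most $Cd^2L^2$ calls and has $\mathbb ER_T\le Cd^2L^2$.*

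The proofs are in Appendix B. For $d\ge\log Q$ the factor $Q^{-1/d}$ is a constant, so Algorithm 1 is minimax optimal up to logarithms. In this regime $Q$ calls have the same effect on regret as dividing the horizon by $Q$.

The second bound in Theorem 1 protects against a misleading LLM. Its dependence on $T$ and $Q$ is forced by the first bound. Indeed, if the LLM always names the same one of two arms, the worst-case regrets against the two arms have product $\Omega(T)$ (Lattimore, 2015).

## 5 Answers to the Three Questions

**RQ1: Can the combination beat both components?** Yes, by a polynomial factor. Take an exact LLM with $\log T\le d\le Q\le2^{-11}T$. The last column below treats $d$ as polylogarithmic in $T$.

| Feedback | Minimax regret | At $Q=\sqrt T$ |
|---|---|---|
| Rewards only | $\tilde\Theta(\min\{T,d\sqrt T\})$ | $T^{1/2}$ |
| Calls only (Appendix B.3) | $\tilde\Omega(dT/Q)$ | at least $T^{1/2}$ |
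| Both (Theorems 1 and 2) | $\tilde\Theta(d\sqrt{T/Q})$ | $T^{1/4}$ |

The gain survives heavy noise. For a constant profile $\alpha$, formula (1) gives $\Psi=\min\{\sqrt{dT},\ (d/\alpha)\sqrt{T/Q}\}$. An LLM that is right on 55% of pairs has linear regret by itself. On bounded slates it nevertheless gives the learner the same rate as an exact LLM.

**RQ2: How does temperature matter?** In the setting of Corollary 1, all fixed temperatures below $\sqrt{d/T}$ have the same rate, and higher ones are no better. Regret $\tilde O(d^2)$ then needs $\tilde\Omega(T/d^2)$ calls for large $T$, even at $b=0$. With adaptive temperature, $\tilde O(d^2)$ calls suffice.

**RQ3: How many calls are needed?** With an exact LLM and $d\ge\log T$, a target regret $R$ in the range of Theorem 2 takes $\tilde\Theta(d^2T/R^2)$ calls. The same number suffices to come within $R$ of any LLM.

## 6 Conclusion

Rewards limit the size of a learner's mistakes, and recommendations limit their number. We have used this to find the minimax value of an LLM budget, for exact and for weak models, and to separate fixed from adaptive sampling temperatures.

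### Limitations

The rates are tight only up to logarithms, and we do not determine the dependence on $K$ in Theorem 3. Algorithms 2 and 3 are not designed to be computationally efficient. Algorithm 3 needs a valid accuracy profile, and Theorem 4 needs unbiased scores. We report no experiments.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. Alamdari, Y. Cao, and K. Wilson. Jump starting bandits with LLM-generated prior knowledge. arXiv:2406.19317, 2024.

Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

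D. Chen, Q. Zhang, and Y. Zhu. Efficient sequential decision making with large language models. arXiv:2406.12125, 2024.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

A. Cutkosky, C. Dann, A. Das, and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

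A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

B. Hao, R. Jain, T. Lattimore, B. Van Roy, and Z. Wen. Leveraging demonstrations to improve online learning: Quality matters. *ICML*, 2023.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

M. Pershin, I. Golovanov, P. Baltabaev, and N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

M. Russo et al. Online learning with sublinear best-action queries. *NeurIPS*, 2024.

S. Sakaue. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826, 2026a.

S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026b.

S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*, 2025.

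A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. *ICML*, 2012.

D. Tiapkin et al. Demonstration-regularized RL. *ICLR*, 2024.

L. Zhang, T. Yang, R. Jin, Y. Xiao, and Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. *ICML*, 2016.

## A Case Study

Algorithm 2 of the source paper follows the LLM scores for $T_0$ rounds. It then maximizes the scores after clipping them to the LinUCB intervals. Theorem 1 of that paper implies regret $O(T_0)+\tilde O(\sqrt T)$ in fixed dimension.

Take the slate $\{e_1,e_2\}$, the parameter $\theta^\star=(1/2,1)$, noiseless rewards and constant scores $(1/2,0)$. The assumptions of that theorem hold with bias 1. The first phase plays only $e_1$.

While $e_2$ is unplayed, its interval is centered at 0, so its clipped score is 0. The score and the upper confidence bound of $e_1$ are both positive, so its clipped score is positive. Hence $e_2$ is never played, and the regret is $T/2$. The faulty step is inequality (7) of that paper, which bounds the error at the optimal arm by the width of the played arm.

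## B Theoretical Analysis

### B.1 Any LLM

*Proof of Theorem 1.* The expected number of calls is at most $pT=Q$. Write
$$\Phi_t=\|\tilde\theta_t-\theta^\star\|_{V_t}^2,\quad \Phi_t'=\|\theta_t'-\theta^\star\|_{V_t}^2,\quad \omega_t=\omega_t(x_t),\quad D_t=\mu(z_t)-\mu(x_t).$$
Let $I_t$ indicate that $\theta^\star\in\mathcal C_s$ for all $s\le t$. When $I_t=1$, the projection gives $\|\theta_t-\theta^\star\|_{V_t}^2\le\Phi_t$.

**Recommendation step.** Suppose $I_t=1$ and a call is made. The choice of $x_t$ gives $\langle z_t-x_t,\theta_t\rangle\le\eta(\omega_t^2-\omega_t(z_t)^2)$. Therefore
$$\begin{aligned}\Phi_t'&\le\Phi_t+2\eta\langle z_t-x_t,\theta_t-\theta^\star\rangle+\eta^2\|z_t-x_t\|_{V_t^{-1}}^2\\&\le\Phi_t-2\eta D_t+2\eta^2\big(\omega_t^2-\omega_t(z_t)^2\big)+2\eta^2\big(\omega_t^2+\omega_t(z_t)^2\big)\\&=\Phi_t-2\eta D_t+4\eta^2\omega_t^2.\end{aligned}$$
If $I_t=1$ and no call is made, then $\Phi_t'\le\Phi_t$.

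**Reward step.** Let $a=\langle x_t,\theta_t'-\theta^\star\rangle$ and $h_t=\|x_t\|_{V_{t+1}^{-1}}^2=\omega_t^2/(1+\omega_t^2)$. Expanding the square gives
$$\Phi_{t+1}=\Phi_t'+a^2+2a(\xi_t-a)+h_t(\xi_t-a)^2.$$
The noise has mean zero and variance at most one, and $h_t\le1$. So the conditional mean of $\Phi_{t+1}$ is at most $\Phi_t'+h_t$. Also $h_t\le\log(1+\omega_t^2)$, so $\sum_th_t\le\Gamma$.

**Summation.** Multiply both steps by $I_t$, average over the coin, and telescope using $I_{t+1}\le I_t$ and $\Phi_1\le1$. By (F2),
$$2\eta p\ \mathbb E\sum_{t\text{ unforced}}I_tD_t\le1+\Gamma+8\eta^2p\,\Gamma=1+9\Gamma.$$
There are at most $2\Gamma$ forced rounds. By (F1), rounds with $I_t=0$ contribute at most 2 in expectation. Since $\eta p=\sqrt{Q/T}$ and $\sum_tD_t=R_T-R_T^{\rm LLM}$, the first bound follows.

For the second bound, $I_t=1$ implies $\|\theta_t-\theta^\star\|_{V_t}\le2\beta$. In an unforced round we then have
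$$\mu(x_t^\star)-\mu(x_t)\le\big(2\beta\omega_t(x_t^\star)-\eta\omega_t(x_t^\star)^2\big)+2\beta\omega_t+\eta\omega_t^2\le2\beta^2/\eta+2\eta\omega_t^2.$$
The sum is at most $2\beta^2\sqrt{TQ}+4\Gamma\sqrt{T/Q}$. The other rounds are bounded as before. ■

### B.2 Upper Bound for an Exact LLM

The next lemma limits how often halfspaces through the origin can cut deeply into a ball. Its proof is a cap-volume argument in the spirit of Dudley (1974).

**Lemma 1 (Peeling).** *Let $d\ge2$ and $0<\kappa\le1$. Let $u_1,\dots,u_N\in\mathbb R^d$ lie in a ball of radius 1 with any center, and let $\|w_i\|\le1$. Suppose $\langle w_i,u_i\rangle\ge\kappa$ for all $i$, and $\langle w_i,u_j\rangle\le0$ for all $i<j$. Then $N\le(C_0\sqrt d/\kappa)^{d/2}$ for a universal $C_0\ge1$.*

*Proof.* Rotate so that the center is $ae_1$ with $a\ge0$. For $i<N$, the function $\langle w_i,\cdot\rangle$ vanishes somewhere in the ball, so $|\langle w_i,ae_1\rangle|\le1$. Discard the last pair.

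Divide the first coordinate of each $u_i$ by $\max\{1,a\}$, and multiply that of each $w_i$ by the same number. Inner products are unchanged, and now $\|u_i\|_\infty\le2$ and $\|w_i\|\le\sqrt2$. Next replace $u_i$ by $u_i/\|u_i\|_\infty$. This preserves signs and leaves $\langle w_i,u_i\rangle\ge\kappa/2$.

At least $(N-1)/(2d)$ of the points lie on one facet of $[-1,1]^d$. Keep only these, and work in the affine span of that facet, which has dimension $d-1$. Each point is at distance at least $h=\kappa/3$ from the convex hull of the later ones.

Let $R=\sqrt d$, and let $H_i$ be the $R$-neighborhood of $\operatorname{conv}\{u_j:j\ge i\}$. Then $H_i\setminus H_{i+1}$ contains an open cap of height $h$ of the ball of radius $R$ about $u_i$. This cap contains an open ellipsoid centered on its axis at distance $R-3h/4$ from $u_i$, with axial semi-axis $h/4$ and other semi-axes $\sqrt{Rh}/2$. Indeed, $(R-h/2)^2+Rh/4\le R^2$.

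The ellipsoid has $(h/4R)^{d/2}$ times the volume of a ball of radius $R$. The sets $H_i\setminus H_{i+1}$ are disjoint and lie in one ball of radius $2R$. Hence $(N-1)/(2d)\le2^{d-1}(4R/h)^{d/2}$. ■

*Proof of Theorem 2, upper bound.* The bound $R_T\le2T$ is trivial. Theorem 1 suffices whenever $Q^{1/d}$ is at most a fixed power of $L$. We may therefore assume $d<\log Q$, so that powers of $d$ are absorbed in $\tilde O$. We analyze Algorithm 2.

**Mistakes.** A call with answer $z$ is a *mistake* if some $\theta^\circ\in P$ has $\langle w,\theta^\circ\rangle\ge10dr$, where $w=z-x_t$.

After the call, the new body lies in $P\cap\{\langle w,\cdot\rangle\ge-r\}$. The homothety with center $\theta^\circ$ and ratio $10d/(10d+1)$ maps this set into $P\cap\{\langle w,\cdot\rangle\ge0\}$. The centroid of $P$ satisfies $\langle w,\cdot\rangle\le0$. By Grünbaum (1960), a halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. A mistake thus multiplies the volume by at most $e^{1/10}(1-1/e)<0.7$.

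The body $P$ always contains the ball of radius $r/2$ about $\theta^\star$. So there are at most $M=CdL$ mistakes.

**Parameters.** By (F2) there are at most $J=1+2\Gamma$ epochs. Set
$$\varepsilon=\sqrt{Q^{1+2/d}/T},\qquad\delta=4C_0\sqrt d\,(3J/Q)^{2/d},\qquad B=3T\varepsilon\delta/Q.$$
If $\delta>1$ or $M>Q/3$, then $Q^{1/d}=\tilde O(1)$ and Theorem 1 suffices. Assume neither holds. Note that $\varepsilon\le1$, $B=\tilde O(1/\varepsilon)$ and $\varepsilon\delta\ge T^{-2}=20dr$.

**Budget.** Rounds with $\rho_t<\varepsilon\delta$ produce at most $T\varepsilon\delta/B=Q/3$ calls in expectation.

Now consider a call with $\rho_t\ge\varepsilon\delta$ that is not a mistake. Choose $\theta\in\Theta_t$ and $x\in A_t$ attaining $\rho_t$. Since $\Theta_t\subseteq P$, we have $\langle x-z,\theta\rangle\ge\varepsilon\delta-10dr\ge\varepsilon\delta/2$. Every later $\Theta_{t'}$ lies in $\{\langle x-z,\cdot\rangle\le0\}$. Within one epoch, the vectors
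$$u=\bar V^{1/2}\theta/\beta,\qquad w=\beta\bar V^{-1/2}(x-z)/(2\varepsilon)$$
therefore satisfy Lemma 1 with $\kappa=\delta/4$. This allows at most $Q/(3J)$ such calls per epoch. Adding the mistakes, the budget is at most $Q$.

**Regret.** By (F1), it suffices to count rounds with $\theta^\star\in\bar{\mathcal C}$. In these rounds $x_t^\star\in A_t$ and $\theta^\star\in\Theta_t$. For $x,x'\in A_t$ and $\theta\in\bar{\mathcal C}$, we have $\langle x'-x,\theta\rangle\le2s(x)+2s(x')$.

A round that ends in step 1 thus costs at most $\min\{2,4s(x_t)^2/\varepsilon\}$. Within an epoch $V_t\preceq2\bar V$, so $s(x_t)^2\le2\beta^2\omega_t(x_t)^2$. By (F2), these rounds cost $O(\beta^2\Gamma/\varepsilon)$ in total.

In any other round, the regret is at most $\rho_t\le4\varepsilon$. It is therefore at most $B+4\varepsilon$ times the probability of calling. If the regret is at least $10dr$, a call would be a mistake, witnessed by $\theta^\star$. These rounds thus cost at most $(B+4\varepsilon)M+10drT$ in expectation.

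The total is $\tilde O(1/\varepsilon)=\tilde O(\sqrt T\,Q^{-1/2-1/d})$. ■

### B.3 Lower Bounds

An *$(m,N,\delta)$-family* consists of vectors $w_1,\dots,w_N,u_0,\dots,u_N$ in the unit ball of $\mathbb R^m$ such that
$$\langle w_i,u_0\rangle\le-\tfrac18,\qquad\langle w_i,u_i\rangle\ge\delta,\qquad\langle w_i,u_j\rangle\le-\delta\quad(1\le i<j).$$

**Lemma 2.** *(a) For all $m\ge2$ and $N\ge1$, there is a family with $\delta=N^{-2/m}/32$.*

*(b) For $m\ge4$ and $N\le e^m$, there is a family with $\delta=e^{-4}/32$ and $|\langle w_i,u_j\rangle|\ge\delta$ for all $i,j$.*

*Proof.* Let $h\le1/8$. By comparing volumes, the unit ball of $\mathbb R^{m-2}$ contains at least $(8h)^{-(m-2)/2}$ points at mutual distance at least $\sqrt{8h}$. Lift them to the upper unit hemisphere in $\mathbb R^{m-1}$. Distinct lifts satisfy $\langle v,v'\rangle\le1-4h$.

The progression $\frac12,\frac12+2h,\dots$ has at least $1/(8h)$ terms $a\le1-h$. List all pairs $(v_i,a_i)$ in nonincreasing order of $a_i$, and put
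$$w_i=\tfrac12(v_i,-a_i),\qquad u_i=\tfrac12\big((a_i+h)v_i,\,1\big),\qquad u_0=\tfrac12(0,1).$$
Then $\langle w_i,u_0\rangle=-a_i/4\le-1/8$, and
$$4\langle w_i,u_j\rangle=(a_j+h)\langle v_i,v_j\rangle-a_i.$$
This equals $h$ if $i=j$. It is at most $-h$ if $a_j\le a_i-2h$. If $a_i=a_j$ and $i\ne j$, it is at most $h-4h(a_i+h)\le-h$.

So $\delta=h/4$, and there are at least $(8h)^{-m/2}$ pairs. For (a), take $8h=N^{-2/m}$. For (b), take $8h=e^{-4}$ and use only $a=1/2$, which leaves at least $e^{2(m-2)}\ge e^m$ pairs. ■

**Lemma 3.** *Fix an $(m,N,\delta)$-family, $\varepsilon\in(0,1]$ and $\alpha\in[0,\frac12]\cup\{1\}$. Let $n\ge1$ be an integer with*
$$nm\le d,\qquad nN\le T,\qquad N\ge2^{10}\alpha^2Q/n.$$
*Suppose the LLM independently returns the better item of a pair with probability $(1+\alpha)/2$. For every learner with budget $Q$, there is an instance with oblivious slates of at most two items, and all means and gaps at most $\varepsilon$ in absolute value, on which*
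$$\mathbb ER_T\ge c\min\{n/\varepsilon,\ \varepsilon\delta T/N\}.$$
*If rewards are hidden from the learner, the term $n/\varepsilon$ can be dropped.*

*Proof.* Place $n$ copies of the family in disjoint coordinates and present them one after another. Each copy has $N$ blocks of $\ell=\lfloor T/(nN)\rfloor$ rounds, and block $j$ shows the slate $\{0,w_j\}$. Leftover rounds show $\{0\}$. The noise is standard Gaussian.

Let $\theta^\star=\varepsilon(u_{J_1},\dots,u_{J_n})$ with independent indices $J_k$. Each is 0 with probability $1/2$, and otherwise uniform on $\{1,\dots,N\}$. Then $\|\theta^\star\|\le\sqrt d$.

Fix a copy $k$, and let $\mathbb P_j$ be the law given $J_k=j$. Let $a_j$ and $q_j$ be the $\mathbb P_0$-expected numbers of plays of $w_j$ and of calls in block $j$. Write $a=\sum_ja_j$ and $q=\sum_jq_j$. The values of $q$ sum to at most $2Q$ over the copies. So at least half the copies have $q\le4Q/n$, and hence $\alpha^2q\le N/256$. It suffices to show that each such copy contributes $c\min\{1/\varepsilon,\varepsilon\delta\ell\}$ to the average regret.

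The event $J_k=0$ contributes at least $\varepsilon a/16$. We may therefore assume $\varepsilon^2a\le1/256$ and $a\le N\ell/32$. By Markov's inequality, at least half the indices $j$ then satisfy both $a_j\le\ell/8$ and $\alpha^2q_j\le1/64$.

Fix such a $j$, and compare $\mathbb P_0$ with $\mathbb P_j$ on the history up to the end of block $j$. The rewards contribute at most $2\varepsilon^2a\le1/128$ to the KL divergence. The answers have the same law before block $j$, because item 0 is then better under both parameters.

- If $\alpha\le1/2$, each call in block $j$ contributes $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By Pinsker's inequality, the total variation distance is less than $1/4$.
- If $\alpha=1$, let $\mathbb P'$ have the rewards of $\mathbb P_j$ and the answers of $\mathbb P_0$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P')\le1/16$. Also $\mathrm{TV}(\mathbb P',\mathbb P_j)\le\mathbb P'(\text{a call in block }j)\le q_j+1/16$. The sum is again less than $1/4$.

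Under $\mathbb P_0$, item $w_j$ is played at least $\ell/2$ times with probability at most $1/4$. Under $\mathbb P_j$ this probability is at most $1/2$, so block $j$ has expected regret at least $\varepsilon\delta\ell/4$. The index $J_k$ is such a $j$ with probability at least $1/4$, which proves the claim.

The condition $\varepsilon^2a\le1/256$ was used only for the rewards. This gives the last statement. ■

*Proof of Theorem 2, lower bound.* **Case $Q\ge d/16$.** Take $\alpha=1$ and
$$m=\min\{d,\,2+\lceil\log Q\rceil\},\qquad n=\lfloor d/m\rfloor,\qquad N=\lceil2^{10}Q/n\rceil\le2^{11}Q/n.$$
Lemma 2(a) gives $\delta\ge cQ^{-2/d}$. Lemma 3 with $\varepsilon=\sqrt{Q^{1+2/d}/T}$ gives regret at least $cn\sqrt T\,Q^{-1/2-1/d}$. Finally, $n\ge cd/\log(eQ)$.

If rewards are hidden and $d\ge\log T$, the same construction with $\varepsilon=1$ gives the bound $\tilde\Omega(dT/Q)$ quoted in Section 5.

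**Case $Q<d/16$.** Use $n=8Q$ blocks of $\ell=\lfloor T/n\rfloor$ rounds. Each block has its own $m=\lfloor d/n\rfloor$ coordinates and shows the slate $\{\pm1/\sqrt m\}^m$ in them. These coordinates of $\theta^\star$ are independent and uniform on $\{\pm\varepsilon/\sqrt m\}$, where $\varepsilon=\min\{1,m/(4\sqrt\ell)\}$. The noise is Gaussian and the LLM breaks ties in a fixed order, so earlier blocks reveal nothing about the current one.

Flipping one coordinate changes each mean by $2\varepsilon/m$. Over a block, this gives a KL divergence of at most $2\ell\varepsilon^2/m^2\le1/8$. A learner that makes no call in the block therefore gets each sign wrong, in each round, with probability at least $3/8$.

Let $\pi_k$ be the probability that the given learner calls in block $k$. Until that call, it agrees with a learner that makes no call there. Its error probability is thus at least $3/8-\pi_k$. Each wrong sign costs $2\varepsilon/m$, and $\sum_k\pi_k\le Q=n/8$. Hence
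$$\mathbb ER_T\ge\sum_k2\varepsilon\ell\,(3/8-\pi_k)\ge n\varepsilon\ell/2\ge c\min\{T,\ d\sqrt{T/Q}\}.\qquad■$$

### B.4 Weak LLMs

*Proof of Theorem 3.* Each round has a call with probability at most $Q/T$, so the budget holds.

**Screening.** Give each level its own independent copy of the reward noise. This does not change the law of the process. The items added to regression $k$ depend only on the slates and on the noise of lower levels.

Conditionally on that noise, the error of the $k$-th estimate at $x$ is the sum of an $\|x\|_{V_{(k)}^{-1}}$-sub-Gaussian variable and a bias of size at most $\|x\|_{V_{(k)}^{-1}}$. By a union bound, with probability at least $1-1/T$ all these errors are at most $\beta_0\|x\|_{V_{(k)}^{-1}}$.

On this event $x_t^\star$ is never deleted, and items that pass level $k$ have regret at most $2^{2-k}$. By (F2), level $k$ receives at most $2\Gamma\beta_0^24^k$ rounds, each of regret at most $2^{3-k}$. Screening therefore costs $O(\Gamma\beta_0^2/\varepsilon_0)=O(K^2L^2\Psi)$. Items that reach the vote have regret at most $\varepsilon_0$.

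**Voting.** Weights stay positive. Their sum is constant, because $\sum W\lambda(o-|o|\bar o)=0$. So every log-weight is at most $H=O(dL)$, the logarithm of the number of experts.

Let $\theta^\circ$ be the net point nearest to $\theta^\star$, and consider an expert $(\theta^\circ,\varepsilon)$ with $\alpha=\alpha(\varepsilon)>0$. It estimates every gap to within $1/(2T)\le\varepsilon/2$. It therefore has an opinion on every pair with gap at least $2\varepsilon$. Whenever it has an opinion, that opinion is correct and the gap is at least $\varepsilon$, so $\mathbb E[\zeta o]\ge\alpha$.

A call on such a pair multiplies its weight by $1+\lambda v\zeta o$, where $v=1-o\bar o\in[0,2]$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the expected increase of its log-weight is at least
$$\lambda v\alpha-\lambda^2v^2\ge v\alpha^2/8.$$
If the vote on the pair was wrong, then $v\ge1$. So at most $8H/\alpha^2$ calls, in expectation, concern a wrongly voted pair with gap at least $2\varepsilon$.

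In a voting round, each pair is submitted with probability at least $2Q/(K^2T)$. The expected number of voting rounds that contain such a pair is thus at most
$$\min\Big\{T,\ \frac{4HK^2T}{Q\,\alpha(\varepsilon)^2}\Big\}.\tag{2}$$
This bound is trivially true when $\alpha(\varepsilon)=0$.

In a tournament, an item with the most wins reaches every other item by a path of at most two wins. Suppose $x_t$ has regret in $[4\varepsilon,8\varepsilon)$. Then some pair on its path to $x_t^\star$ was wrongly voted and has gap at least $2\varepsilon$.

Such an $\varepsilon$ is smaller than $\varepsilon_0$, so $d/\varepsilon>\Psi$. By (1), the smaller of the other two terms in (1) is at most $\Psi$. By (2), these rounds cost $O(K^2L\Psi)$. There are $O(\log T)$ scales, and rounds with regret below $8/T$ cost at most 8 in total. This proves the upper bound.

**Lower bound.** Fix $\varepsilon\in(0,1]$. Let $\alpha=\alpha(\varepsilon)$ if this is at most $1/2$, and $\alpha=1$ otherwise. The LLM of Lemma 3 satisfies Assumption 2, because all gaps are at most $\varepsilon$ and the profile is nondecreasing. Apply Lemmas 2(b) and 3 with
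$$m=\lceil\log T\rceil,\qquad n=\lfloor d/m\rfloor,\qquad N=\max\{1,\lceil2^{10}\alpha^2Q/n\rceil\}.$$
Here $nN\le n+2^{10}Q\le T$. The regret is at least
$$c\min\Big\{\frac n\varepsilon,\ \varepsilon T,\ \frac{\varepsilon nT}{Q\,\alpha(\varepsilon)^2}\Big\}.$$
Since $n\ge cd/\log T$, taking the supremum over $\varepsilon$ finishes the proof. ■

*Proof of Corollary 1.* **Upper bound.** Assumption 4 implies Assumption 2 with $\alpha(g)=\tanh((g-2b)_+/(2\tau))$. For $\varepsilon\le4b$, the minimum in (1) is at most $4bT$. For $\varepsilon>4b$, we have $\alpha(\varepsilon)\ge c\min\{1,\varepsilon/\tau\}$. The bound on $\Psi$ follows from
$$\min\Big\{\frac d\varepsilon,\frac{\varepsilon dT}Q\Big\}\le d\sqrt{T/Q},\qquad\min\Big\{\varepsilon T,\frac{\tau^2dT}{Q\varepsilon}\Big\}\le\tau T\sqrt{d/Q}.$$

**Lower bound.** The claimed rate is $\sqrt{dT}$ for all $Q\le d$, so by monotonicity we may assume $Q\ge d$. We prove each of the three terms, capped at $\sqrt{dT}$. For the first two, use Lemma 3 with $n=d$ and the $(1,1,1)$-family $w_1=u_1=1$, $u_0=-1$.

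- *Bias.* Take $\varepsilon=\min\{b,\sqrt{d/T}\}$ and scores identically zero. Then $\alpha=0$, and the regret is at least $c\varepsilon T$.
- *Temperature.* Take $\varepsilon=\min\{\frac\tau{16}\sqrt{d/Q},\sqrt{d/T}\}$ and exact scores. Then $\alpha=\tanh(\varepsilon/2\tau)\le\frac1{32}\sqrt{d/Q}$, and the regret is at least $c\varepsilon T$.

The third term exceeds the second only if $\tau<\sqrt{d/T}$. In that case use the lower-bound instance of Theorem 3 with $\alpha=1$, budget $2Q$ and $\varepsilon=3\delta^{-1}\sqrt{Q/T}\log T\le1$.

By Lemma 2(b), all gaps are at least $\varepsilon\delta\ge3\tau\log T$. The softmax LLM with exact scores therefore agrees with the exact LLM on all calls, except with probability $T^{-2}$. Exchanging the two changes the expected regret and the expected number of calls by at most $2/T$. Lemma 3 then gives regret at least $cd\sqrt{T/Q}/\log^2T$. ■

### B.5 Adaptive Temperature

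*Proof of Theorem 4.* **Calls.** Each call has $\|v\|_{U^{-1}}=1/\beta_1$ and $\|v\|\le2T$. It multiplies $\det U$ by $1+1/(10\beta_1^2)$, while $\log\det U$ can grow by at most $G$ in total. So there are at most $n=20\beta_1^2G=O(d^2L^2)$ calls.

**Confidence.** Let $\Phi=\|\theta-\theta^\star\|_U^2$, which starts at most 1. For a call, put $a=\langle v,\theta-\theta^\star\rangle$ and $\nu=Y-\sigma(\langle v,\theta^\star\rangle)$.

By Hoeffding's lemma, $\exp\big(\frac15\sum(2a\nu-a^2/10)\big)$ is a supermartingale, where the sum runs over the calls so far. By Ville's inequality, with probability at least $1-1/T$ this sum never exceeds $5\log T$. We show by induction that $\Phi\le\beta_1^2$ throughout on this event.

Suppose $\Phi\le\beta_1^2$ before a call, so that $|a|\le1$. The choices of $x_t$ and $x'$ give $\langle v,\theta\rangle\in[-1,0]$. Both $\langle v,\theta\rangle$ and $\langle v,\theta^\star\rangle$ thus lie in $[-2,2]$, where $\sigma'\ge1/10$. Expanding the update gives
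$$\Phi_{\rm new}\le\Phi+\frac{a^2}{10}+2a\big(Y-\sigma(\langle v,\theta\rangle)\big)+\frac1{\beta_1^2}\le\Phi+2a\nu-\frac{a^2}{10}+\frac1{\beta_1^2}.$$
Summing over the calls, $\Phi_{\rm new}\le1+5\log T+n/\beta_1^2=\beta_1^2$.

**Regret.** Whenever $\Phi\le\beta_1^2$,
$$\mu(x_t^\star)-\mu(x_t)\le\langle x_t^\star-x_t,\theta\rangle+\beta_1\|x_t^\star-x_t\|_{U^{-1}}\le\langle x'-x_t,\theta\rangle+\tau_t\le\tau_t.$$
Rounds without a call therefore cost at most $1/T$ each, and rounds with a call cost at most 2 each. Including the failure event, $\mathbb ER_T\le2n+3$. ■
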